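\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\hd}[1]{\par\medskip{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\begin{document}
\title{\Large\bf The limits of lower completeness in Ekeland variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{140mm}
{\bf Abstract.} In Qiu's version of Ekeland variational principle, the
domain need only be lower complete: Cauchy sequences along which the
objective decreases must converge. We study which domains are reached in
this way by single-valued objectives with values in $\R^m$, ordered
coordinatewise. A metric space is lower complete for some real function
iff it is a Souslin subset of its completion, and for some lower
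semicontinuous real function iff it is an $F_{\sigma\delta}$ subset. We
construct a Borel linear subspace of $\ell^2$ which is lower complete for
a sequentially lower monotone real function, but for no lower
semicontinuous map into any $\R^m$. A normed space which is lower complete
for a continuous map into $\R^m$ is a Banach space. To reach every
subspace of $\R^n$, one needs exactly two lower semicontinuous criteria, or
exactly $n+1$ continuous ones. For lower bounded objectives with complete
level sets, these restrictions apply to every version of the principle
that holds on all closed subsets, in all positive directions and for all
uniformly equivalent metrics.
\end{minipage}
\end{center}

\section*{\large\bf 1. Introduction}

Ekeland variational principle [6] (briefly, EVP) produces strict
minimizers of small perturbations of a lower bounded function. It has two
topological hypotheses: the domain is a complete metric space and the
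function is lower semicontinuous. Weston [17] and Sullivan [16] showed that
completeness is necessary if the conclusion is to hold for all such
functions. Many related converses are collected by Cobza\c{s} [4].

For an individual objective $f$, both hypotheses can be relaxed by testing
them only on sequences along which $f$ decreases. Lower semicontinuity then
becomes sequential lower monotonicity, which Chen, Cho and Yang [3] call
lower semicontinuity from above. Completeness becomes the $(f,D)$-lower
completeness used by Qiu [13], where $D$ is the ordering cone. In [14], Qiu
derived set-valued EVPs under these assumptions from a pre-order principle;
see [14, Corollaries 3.6 and 5.6, Remarks 3.1 and 5.2]. He later weakened
the boundedness assumptions [15]. Hamel and Z\u{a}linescu [8] deduced these
kinds of results from the Br\'ezis--Browder principle and separated several
of the hypotheses by examples.

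These works leave a natural question: how incomplete can the domain be?
That is, on which spaces is there any objective at all satisfying the
relaxed hypotheses? The theorems of Weston and Sullivan do not answer this,
since they quantify over all objectives. We know of no earlier description
of these spaces.

In this paper we consider single-valued objectives $f:X\to\R^m$ with the
cone $D=\R^m_+$, and we call the coordinates of $f$ criteria. For one
criterion the answer is exact. The spaces which are lower complete for a
sequentially lower monotone function are the Souslin subsets of complete
metric spaces. For a lower semicontinuous function they are the
$F_{\sigma\delta}$ subsets (Theorem 3.1). Separability is not assumed.

Additional criteria leave fewer decreasing sequences, and the effect can
be drastic: two lower semicontinuous criteria make every subset of $\R^n$
lower complete. Our main example shows that nothing similar holds in
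infinite dimensions. Let
$$V=\{v\in\ell^2(\N\times\N):\ \mbox{all but finitely many rows of $v$
have finite support}\}.$$
Qiu's principle applies on $V$ to an injective, sequentially lower monotone
real function. However, $V$ is lower complete for no lower semicontinuous
map into $\R^m$, whatever $m$ is (Theorem 4.1 and Corollary 4.1). For
continuous maps from a normed space into $\R^m$, lower completeness is the
same as completeness (Theorem 5.1). For subsets of $\R^n$, the number of
continuous criteria needed in the worst case is $n+1$ (Theorem 5.2).

These restrictions also limit further improvements of Qiu's theorem. Its
hypotheses pass to closed subsets and to uniformly equivalent metrics, and
they do not involve the direction of the perturbation. For lower bounded
objectives with complete level sets, they are the weakest sufficient
hypotheses with these features (Theorem 2.2).

The paper is organized as follows. Section 2 proves this converse.
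Section 3 treats one criterion. Section 4 contains the main example, and
shows that it does not extend to set-valued objectives. Section 5 deals
with continuous objectives and the number of criteria.

\section*{\large\bf 2. A converse of Qiu's principle}

Throughout, $\N=\{1,2,\dots\}$, $(X,d)$ is a nonempty metric space and
$\tilde X$ is its completion. In $\R^m$ we write $y\le y'$ if
$y'-y\in D=\R^m_+$, and $y\ll y'$ if $y_i<y'_i$ for all $i$. The unit
vectors are $e_1,\dots,e_m$, and $e=(1,\dots,1)$.

Let $f:X\to\R^m$. A sequence $(x_n)$ is $f$-decreasing if
$f(x_{n+1})\le f(x_n)$ for all $n$. We use the following notions from
[14], omitting $D$ from their names.
\begin{itemize}
\item $X$ is {\em $f$-lower complete} if every $f$-decreasing Cauchy
sequence converges in $X$.
\item $f$ is {\em sequentially lower monotone} (s.l.m.) if
$f(u)\le f(x_n)$ for all $n$ whenever $(x_n)$ is $f$-decreasing and
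$x_n\to u\in X$.
\item $f$ is {\em lower semicontinuous} (l.s.c.) if every sublevel set
$\{x:f(x)\le y\}$ is closed.
\end{itemize}
A map with l.s.c.\ coordinates is l.s.c., and an l.s.c.\ map is s.l.m. By
a level set we mean a set $f^{-1}(y)$. The following is a special case of
[14, Corollary 3.6 and Remark 3.1], with $\epsilon=\lambda$ large.

\hd{Theorem 2.1 (Qiu).} {\sl Let $f:X\to\R^m$ be lower bounded and s.l.m.,
and let $X$ be $f$-lower complete. For any $k_0\in D\setminus\{0\}$ and
$x_0\in X$ there is $\hat x\in X$ such that

{\rm (a)} $f(\hat x)+d(\hat x,x_0)k_0\le f(x_0)$;

{\rm (b)} $f(x)+d(x,\hat x)k_0\not\le f(\hat x)$ for all
$x\in X\setminus\{\hat x\}$.}

\hd{Definition 2.1.} A map $f:X\to\R^m$ has the {\em stable Ekeland
property} if the conclusion of Theorem 2.1 holds with $(C,\rho)$ in place
of $(X,d)$, for every nonempty closed $C\subset X$ and every metric $\rho$
on $X$ uniformly equivalent to $d$.
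\medskip

Constant maps have this property on every space, so a converse needs a
nondegeneracy assumption. We use completeness of the level sets, which
holds in particular for injective maps.

\hd{Theorem 2.2.} {\sl Let $f:X\to\R^m$ be lower bounded and have complete
level sets. Then $f$ has the stable Ekeland property iff $f$ is s.l.m.\ and
$X$ is $f$-lower complete.}

\hd{Proof.} The hypotheses of Theorem 2.1 pass from $(X,d)$ to
$(C,\rho)$, which gives sufficiency.

Assume the stable Ekeland property, and let $(x_n)$ be an $f$-decreasing
Cauchy sequence. We must find a limit $u\in X$ with $f(u)\le f(x_n)$ for
all $n$. It is enough to do this for a subsequence. If $f(x_n)$ is
eventually constant, we use completeness of a level set. Otherwise we may
assume that, for some $i$, all the numbers
$\delta_n=f_i(x_n)-f_i(x_{n+1})$ are positive.

Choose $\eta_n\downarrow0$ with $0<2\eta_n\le\delta_n$, and put
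$$w(x)=\inf_n\big(d(x,x_n)+\eta_n\big),\qquad
\rho(x,x')=\min\{d(x,x'),\,w(x)+w(x')\}.$$
Since $w$ is nonnegative and $1$-Lipschitz, $\rho$ satisfies the triangle
inequality. If $w(x)<\eta_p$, then $d(x,x_n)<\eta_p$ for some $n>p$. Hence
$$\rho(x,x')<\eta_p\ \Longrightarrow\
d(x,x')\le2\eta_p+\operatorname{diam}\{x_n:n>p\}.$$
The right side tends to $0$ as $p\to\infty$, and $\rho\le d$. So $\rho$ is
a metric uniformly equivalent to $d$. As $w(x_n)\le\eta_n$, we have
$$f(x_{n+1})+\rho(x_{n+1},x_n)e_i\le f(x_n)\quad\mbox{for all }n.
\eqno(2.1)$$

Let $C$ be the closure of $\{x_n:n\in\N\}$ in $X$. Apply the stable Ekeland
property to $(C,\rho)$ with $k_0=e_i$ and starting point $x_n$. By (2.1),
no term of the sequence satisfies (b). Therefore $\hat x$ is the limit $u$
of the sequence, and (a) gives $f(u)\le f(x_n)$. \eop

\hd{Remark 2.1.} Closed subsets and uniformly equivalent metrics were used
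in converses of the contraction principle by Hu and by Xiang, respectively;
see [4, Section 1.4]. Theorem 2.2 says nothing about hypotheses tied to one
metric and one direction, such as the $S(x_0)$-dynamical completeness of
[14].

\section*{\large\bf 3. The domains for one criterion and some corollaries}

For $\sigma\in\N^\N$ write $\sigma|n=(\sigma_1,\dots,\sigma_n)$. A subset
$A$ of a metric space $Z$ is {\em Souslin} if
$$A=\bigcup_{\sigma\in\N^\N}\ \bigcap_{n\in\N}F_{\sigma|n}\eqno(3.1)$$
for some closed sets $F_s\subset Z$ indexed by finite sequences. When $Z$
is complete and separable, these are the analytic sets, and they include
the Borel sets (see [11]). If $A$ is dense in $Z$ and $f:A\to[0,1]$ is
l.s.c., then
$$\bar f(z)=\sup_{r>0}\ \inf\{f(x):x\in A,\ d(x,z)<r\}\eqno(3.2)$$
is an l.s.c.\ extension of $f$ to $Z$.

\hd{Lemma 3.1.} {\sl Let $f:X\to[0,1]$ be any function. Let $E$ be the set
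of limits in $\tilde X\times[0,1]$ of the sequences $(x_n,f(x_n))$, where
$(x_n)$ is $f$-decreasing and Cauchy. Then $E$ is a $G_\delta$ set.}

\hd{Proof.} For $M\subset[0,1]$, let $G(M)$ be the set of $t\in[0,1]$ such
that $[t,t+\epsilon)\cap M=\emptyset$ for some $\epsilon>0$. This set
contains $[0,1]\setminus\cl M$. Each of its other points is the left
endpoint of a component of $\R\setminus\cl M$, so there are only countably
many of them. Thus $G(M)$ is an $F_\sigma$ set.

Let $\mathcal B$ be a $\sigma$-locally finite base of $\tilde X$. We claim
that
$$(\tilde X\times[0,1])\setminus E=
\bigcup_{U\in\mathcal B}U\times G(f(U\cap X)).\eqno(3.3)$$
Clearly no point of $E$ belongs to the right side. If $(z,t)$ does not
belong to the right side, there are $x_n\in X$ with $d(x_n,z)<1/n$ and
$t\le f(x_n)<t+1/n$. Such a sequence has an $f$-decreasing subsequence, so
$(z,t)\in E$. This proves (3.3). A locally finite union of $F_\sigma$ sets
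is an $F_\sigma$ set, and the lemma follows. \eop

\hd{Theorem 3.1.} {\sl Let $X$ be a metric space.

{\rm (i)} $X$ is $f$-lower complete for some $f:X\to\R$ iff $X$ is Souslin
in $\tilde X$. In this case $f$ can be chosen bounded and s.l.m.

{\rm (ii)} $X$ is $f$-lower complete for some l.s.c.\ $f:X\to\R$ iff $X$ is
an $F_{\sigma\delta}$ set in $\tilde X$. In this case $f$ can be chosen
bounded.

{\rm (iii)} If $X$ is $f$-lower complete for some continuous $f:X\to\R$,
then $X$ is completely metrizable.

If $X$ is separable, the functions in {\rm (i)} and {\rm (ii)} can also be
chosen injective.}

\hd{Proof.} {\em Necessity.} Let $X$ be $f$-lower complete. After composing
with an increasing homeomorphism $\R\to(0,1)$, we may assume that $f$ takes
values in $[0,1]$. The set $E$ of Lemma 3.1 contains the graph of $f$, and
by lower completeness its projection to $\tilde X$ is exactly $X$. Write
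$E=\bigcap_nO_n$ with $O_n$ open.

Each $O_n$ is the union of the sets $W\times J$, where $J$ runs over the
closed subintervals of $[0,1]$ with rational endpoints and $W$ is the
largest open set with $W\times J\subset O_n$. Since open sets are
$F_\sigma$, we can write $O_n=\bigcup_{j\in\N}A_{n,j}\times J_{n,j}$ with
$A_{n,j}$ closed and $J_{n,j}$ compact. For $s=(s_1,\dots,s_p)$, put
$F_s=\bigcap_{n\le p}A_{n,s_n}$ if $\bigcap_{n\le p}J_{n,s_n}\ne\emptyset$,
and $F_s=\emptyset$ otherwise. By compactness of the intervals, the set
(3.1) is the projection of $E$. Hence $X$ is Souslin.

If $f$ is l.s.c., extend it to $\tilde X$ by (3.2). Then
$$X=\bigcap_n\{z\in\tilde X:(z,\bar f(z))\in O_n\}.$$
Each $O_n$ is also a countable union of sets $W\times J$ with $W$ open and
$J$ a relatively open interval. The sets $W\cap\bar f^{-1}(J)$ are
$F_\sigma$, because $\{\bar f>a\}$ is open and $\{\bar f<b\}$ is
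$F_\sigma$. Hence $X$ is $F_{\sigma\delta}$.

If $f$ is continuous, then $E$ is the graph of $f$. So $X$ is homeomorphic
to a $G_\delta$ subset of a complete metric space, which proves (iii).

{\em Sufficiency.} Define a continuous function $\theta:\N^\N\to[0,1]$ by
$$\theta(\sigma)=1-\sum_{n=1}^\infty2^{-(\sigma_1+\cdots+\sigma_n)}.
\eqno(3.4)$$
It is strictly increasing for the lexicographic order. Indeed, let $\sigma$
and $\tau$ first differ at $n$, with $\sigma_n<\tau_n$, and let
$p=\sigma_1+\cdots+\sigma_n$. The sum of the terms of index at least $n$ is
greater than $2^{-p}$ for $\sigma$ and at most $2^{-p}$ for $\tau$.

Let $X$ be given by (3.1) in $\tilde X$. For $x\in X$, the set of $\sigma$
with $x\in\bigcap_nF_{\sigma|n}$ is nonempty and closed, so it has a
lexicographically least element $\sigma(x)$. Put $f(x)=\theta(\sigma(x))$.

Let $(x_j)$ be $f$-decreasing with limit $z\in\tilde X$. The sequence
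$(\sigma(x_j))$ is lexicographically nonincreasing. So its first coordinate
is eventually constant, then its second coordinate is, and so on. Let
$\tau\in\N^\N$ be its limit. For each $n$ we have $x_j\in F_{\tau|n}$ for
large $j$, and hence $z\in F_{\tau|n}$. Thus $z\in X$ and
$$f(z)\le\theta(\tau)=\inf_jf(x_j).$$
This shows that $X$ is $f$-lower complete and $f$ is s.l.m.

If $X=\bigcap_n\bigcup_jA_{n,j}$ with $A_{n,j}$ closed, use this
construction with $F_{(s_1,\dots,s_n)}=A_{n,s_n}$. Then
$\sigma_n(x)=\min\{j:x\in A_{n,j}\}$ is an l.s.c.\ function of $x$. By
(3.4), $f$ is a uniform limit of l.s.c.\ functions, so it is l.s.c.

Finally, let $X$ be separable. For each $n$, cover $\tilde X$ by closed
sets $B_{n,j}$, $j\in\N$, of diameter at most $1/n$. Identify $\N\times\N$
with $\N$ and replace $(F_s)$ by
$$F'_{((s_1,j_1),\dots,(s_n,j_n))}=F_{(s_1,\dots,s_n)}\cap B_{n,j_n}.$$
This preserves (3.1) and the special form used in the preceding paragraph.
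Now $\sigma(x)$ determines $x$, so $f$ is injective. \eop

\hd{Remark 3.1.} The choice of the leftmost branch $\sigma(x)$ is a
classical device of descriptive set theory (see [11]). The separable case
of (i) is related to Motorov's theorem [12] that the metrizable continuous
images of the Sorgenfrey line are the analytic spaces.
\medskip

Theorems 2.2 and 3.1 give the following.

\hd{Corollary 3.1.} {\sl If some lower bounded real function on $X$ has
complete level sets and the stable Ekeland property, then $X$ is Souslin in
$\tilde X$. A separable metric space carries a bounded injective real
function with the stable Ekeland property iff it is analytic. It carries
such a function which is also l.s.c.\ iff it is $F_{\sigma\delta}$ in its
completion.}
\medskip

For example, the differentiable functions on $[0,1]$ form a non-analytic
subspace of $C[0,1]$, by Mazurkiewicz's theorem (see [11, Section 33]). This
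normed space is therefore lower complete for no real function.

Example 4.1 of [14] gives an s.l.m.\ map with a non-closed epigraph. We can
now say how far from closed the sublevel sets of a real s.l.m.\ function
can be.

\hd{Corollary 3.2.} {\sl In a complete metric space $Z$, the sublevel sets
of s.l.m.\ real functions are exactly the Souslin sets. In particular, an
s.l.m.\ real function on $[0,1]$ is Lebesgue measurable, but need not be
Borel.}

\hd{Proof.} If $f$ is s.l.m., a nonempty sublevel set is $f$-lower
complete. So it is Souslin in its closure, and hence in $Z$. Conversely,
given a nonempty Souslin set $A$, take the function $f:A\to[0,1]$
constructed above and put $f=2$ on $Z\setminus A$. An $f$-decreasing
sequence either has the constant value $2$ or lies eventually in $A$. Thus
$f$ is s.l.m.\ on $Z$, and $A=\{f\le1\}$. The last assertion holds because
analytic sets are Lebesgue measurable and some of them are not Borel. \eop

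\section*{\large\bf 4. A space beyond finitely many l.s.c.\ criteria}

Let $\Gamma=\N\times\N$, and call $\{n\}\times\N$ its $n$-th row. A set
$J\subset\Gamma$ is {\em thin} if it meets all but finitely many rows in a
finite set. Finite unions of thin sets are thin. Let $Q=[-1,1]^\Gamma$ be
the Hilbert cube, with the metric
$$d(x,x')=\Big(\sum_{n,j}4^{-n-j}|x_{nj}-x'_{nj}|^2\Big)^{1/2}.$$
Let $P_0\subset Q$ be the set of points with thin support. Let
$P_1\subset Q$ be the set of points having infinitely many rows which are
eventually equal to $1/2$. These two sets are disjoint.

\hd{Theorem 4.1.} {\sl Let $P_0\subset X\subset Q\setminus P_1$, let
$m\in\N$, and let $f:X\to\R^m$ be l.s.c. Then $X$ is not $f$-lower
complete.}
\medskip

We shall define a class of large compact sets in which one can always
descend from a point of $P_0$, and also steer towards $P_1$. It is an
adaptation of the essential families of dimension theory, and Lemmas
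4.1(iii) and 4.2 are modelled on the countable sum theorem and on
Hurewicz-type theorems on fibres (see [7]).

For $\gamma\in\Gamma$, a {\em $\gamma$-cut} is a continuous function
$u:Q\to\R$ with $u(x)=x_\gamma$ whenever $|x_\gamma|=1$. A set
$I\subset\Gamma$ {\em removes} a compact set $K\subset Q$ if there are
$\gamma$-cuts $u_\gamma$, $\gamma\in I$, with no common zero in $K$. We use
four properties.

(R1) If $I$ removes $K$, then some finite subset of $I$ removes $K$, and
every superset of $I$ removes every compact subset of $K$.

(R2) If $I$ removes the intersection of a decreasing family of compact
sets, then it removes a member of the family.

(R3) If $I$ removes each of two disjoint compact sets, then it removes
their union.

(R4) If disjoint sets $I,I'$ remove $K,K'$ respectively, then $I\cup I'$
removes $K\cup K'$.

Properties (R1) and (R2) follow from compactness, and (R4) is immediate.
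For (R3), combine the two families of cuts into
$\psi u_\gamma+(1-\psi)u'_\gamma$, where $\psi$ is continuous, equal to $1$
on the first set and to $0$ on the second.

A compact set $K\subset Q$ is {\em large} if there is a thin set $J$,
called a {\em witness}, such that $\Gamma\setminus J$ does not remove $K$.
Other compact sets are {\em small}. A compact superset of a large set is
large. If $K$ is small and $J$ is thin, then by (R1) some finite set
disjoint from $J$ removes $K$.

\hd{Lemma 4.1.} {\sl {\rm (i)} $Q$ is large.

{\rm (ii)} Every large set meets $P_0$.

{\rm (iii)} If $K$ is large and $W_1,W_2,\dots$ are small, then
$K\setminus\bigcup_jW_j$ contains a large set.

{\rm (iv)} If $K$ is large and $p\in\N$, there are $n>p$ and a large set
$K'\subset K$ such that the $n$-th row of each point of $K'$ is eventually
equal to $1/2$.}

\hd{Proof.} By the Poincar\'e--Miranda form of Brouwer's theorem, cuts
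$u_\gamma$ indexed by a finite set $I$ have a common zero in the cube
$[-1,1]^I\times\{0\}^{\Gamma\setminus I}$. With (R1), this proves (i).

Now let $K$ be large with witness $J$. The cuts $x\mapsto x_\gamma$,
$\gamma\notin J$, have a common zero in $K$. This proves (ii).

Suppose that $J'$ is thin and disjoint from $J$, and that $\gamma$-cuts
$u_\gamma$, $\gamma\in J'$, are given. Then
$$K'=\{x\in K:u_\gamma(x)=0\mbox{ for all }\gamma\in J'\}\eqno(4.1)$$
is large with witness $J\cup J'$. Otherwise the cuts removing $K'$, together
with the given ones, would show that $\Gamma\setminus J$ removes $K$.

For (iii), choose successively finite sets $I_j$ such that $I_j$ removes
$W_j$ and is disjoint from $J$, from $I_1,\dots,I_{j-1}$ and from the first
$j$ rows. The set $J'=\bigcup_jI_j$ meets each row in a finite set, so it
is thin. With the corresponding cuts, the set (4.1) misses every $W_j$.

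For (iv), take $n>p$ such that the $n$-th row meets $J$ in a finite set,
and let $J'$ be the rest of that row. Apply (4.1) with
$u_\gamma(x)=h(x_\gamma)$, where $h$ is an increasing homeomorphism of
$[-1,1]$ with $h(1/2)=0$. \eop

For a map $f$ defined on $K$ and $y\in\R^m$, write
$K(y)=\{x\in K:f(x)\le y\}$.

\hd{Lemma 4.2.} {\sl Let $K$ be large and let $f:K\to[0,1]^m$ have
l.s.c.\ coordinates. Then $K(y)$ is large for some $y\in\cl f(K)$.}

\hd{Proof.} Let $J$ be a witness for $K$, and suppose that $K(y)$ is small
for all $y\in\cl f(K)$. For $r>0$ put
$$T(y,r)=\{x\in K:\ d(x,x')\le r\mbox{ for some }x'\in K(y+re)\}.$$
By lower semicontinuity, these sets are compact and decrease to $K(y)$ as
$r\downarrow0$.

{\em Step 1.} Let $J'$ be any thin set. By (R2), for each $y\in\cl f(K)$
there are $r_y>0$ and a finite set $I_y$, disjoint from $J'$, which removes
$T(y,2r_y)$. Cover $\cl f(K)$ by finitely many of the balls
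$\{y':\|y'-y\|_\infty<r_y\}$. Let $I$ be the union of the corresponding
sets $I_y$, and let $\delta$ be the least of the radii. For $y'$ in the ball
about $y$ we have $T(y',\delta)\subset T(y,2r_y)$. So $I$ removes
$T(y',\delta)$ for each $y'\in\cl f(K)$.

Repeat this $2^m$ times, each time taking for $J'$ the union of $J$ and the
finite sets already chosen. We obtain $\delta>0$ and pairwise disjoint
finite sets $I^l\subset\Gamma\setminus J$, $l\in\{0,1\}^m$, such that
$$I^l\mbox{ removes }T(y,\delta)\quad\mbox{for each $l$ and each }
y\in\cl f(K).\eqno(4.2)$$

{\em Step 2.} Put $\eta=\delta/3$. We approximate $f$ by the method of
Cellina [2]. For $v\in K$, choose $0<s_v\le\eta$ such that
$f(x)\ge f(v)-\eta e$ whenever $x\in K$ and $d(x,v)<2s_v$. Take a finite
continuous partition of unity $(\varphi_v)$ on $K$ such that
$\varphi_v(x)>0$ implies $d(x,v)<s_v$. Put $g(x)=\sum_v\varphi_v(x)f(v)$.

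Given $x\in K$, let $x^*$ be a point with the largest $s_v$ among the $v$
with $\varphi_v(x)>0$. All these $v$ satisfy $d(v,x^*)<2s_{x^*}$, so
$f(x^*)-\eta e\le f(v)\le f(x)+\eta e$. Averaging, we get
$$d(x,x^*)<\eta,\qquad f(x^*)-\eta e\le g(x)\le f(x)+\eta e.\eqno(4.3)$$

{\em Step 3.} For $p\in\mathbb Z^m$ put $A_p=g^{-1}(\eta p+[0,\eta]^m)$.
These compact sets cover $K$, and only finitely many are nonempty. If
$a,x\in A_p$, then (4.3) gives
$$f(x^*)\le g(x)+\eta e\le g(a)+2\eta e\le f(a)+\delta e.$$
Thus $A_p\subset T(f(a),\delta)$, and by (4.2) every $I^l$ removes $A_p$.
The sets $A_p$ with $p\equiv l\pmod 2$ are pairwise disjoint, so $I^l$
removes their union by (R3). By (R4), $\bigcup_lI^l$ removes $K$. This is
impossible, since $\bigcup_lI^l$ is disjoint from the witness $J$. \eop

\hd{Lemma 4.3.} {\sl Under the assumptions of Lemma 4.2, there is
$a\in K\cap P_0$ such that $K(f(a))$ is large.}

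\hd{Proof.} Choose a large set $L\subset K$ on which as many coordinates of
$f$ as possible are constant. It suffices to find $a\in L\cap P_0$ with
$L(f(a))$ large. If all coordinates are constant on $L$, use Lemma 4.1(ii).
Otherwise delete the constant ones, which does not change the sets
$L(f(a))$. So we may assume that no coordinate of $f$ is constant on a
large subset of $L$.

Let $U=\{y\in\R^m:L(y)\mbox{ is large}\}$. Then $U+D\subset U$. Take
$y\in U$ and $i\le m$. If all the sets $L(y-e_i/j)$, $j\in\N$, were small,
Lemma 4.1(iii) would give a large subset of $L(y)$ on which $f_i=y_i$.
Hence $y-e_i/j\in U$ for some $j$. Lowering the coordinates one after
another, we find $y'\in U$ with $y'\ll y$. It follows that $U$ is open and,
by lower semicontinuity, that $O=\{x\in L:f(x)\in U\}$ is open in $L$.

Write $O$ as a countable union of compact sets, and suppose that they are
all small. By Lemma 4.1(iii), there is a large set $L'\subset L\setminus
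O$. As $U$ is open, it misses $\cl f(L')$. But Lemma 4.2 gives
$y\in\cl f(L')$ with $L'(y)$ large, and then $y\in U$, a contradiction.

Thus $O$ contains a large set, and hence a point $a\in P_0$. By the
definition of $O$, the set $L(f(a))$ is large. \eop

\hd{Proof of Theorem 4.1.} The sets $X_p=\{x\in X:f(x)\le pe\}$, $p\in\N$,
are closed in $X$ and cover $P_0$. By Lemma 4.1(i)--(iii), the closure $K$
in $Q$ of some $X_p$ is large. Note that $K\cap X=X_p$.

Each coordinate of $f$ is l.s.c.\ on $X_p$, since
$\{x\in X_p:f_i(x)\le t\}$ is a sublevel set of $f$. Compose the
coordinates with an increasing homeomorphism $\R\to(0,1)$ and extend them
to $K$ by (3.2). We obtain $\bar f:K\to[0,1]^m$ with l.s.c.\ coordinates,
such that $\bar f(x)\le\bar f(x')$ iff $f(x)\le f(x')$ for $x,x'\in X_p$.

Put $K_1=K$. Given a large set $K_n\subset K$, Lemma 4.3 provides
$a_n\in K_n\cap P_0\subset X_p$ such that
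$\{x\in K_n:\bar f(x)\le\bar f(a_n)\}$ is large. By Lemma 4.1(iv), this set
contains a large set $K_{n+1}$, all of whose points have a row of index
greater than $n$ which is eventually equal to $1/2$.

Since $a_{n+1}\in K_{n+1}$, the sequence $(a_n)$ is $f$-decreasing. A
subsequence converges in $Q$ to a point of $\bigcap_nK_n\subset P_1$. This
is an $f$-decreasing Cauchy sequence with no limit in $X$. \eop

\hd{Corollary 4.1.} {\sl Let $V$ be the linear subspace of $\ell^2(\Gamma)$
consisting of the vectors with thin support.

{\rm (i)} $V$ is $f$-lower complete for some bounded injective
s.l.m.\ function $f:V\to\R$, and this $f$ has the stable Ekeland property.

{\rm (ii)} For every $m\in\N$ and every l.s.c.\ map $f:V\to\R^m$, the space
$V$ is not $f$-lower complete. If, in addition, $f$ is lower bounded and
has complete level sets, then $f$ does not have the stable Ekeland
property.}

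\hd{Proof.} The set
$$V=\bigcup_p\ \bigcap_{n\ge p}\ \bigcup_q\ \bigcap_{j\ge q}\
\{v\in\ell^2(\Gamma):v_{nj}=0\}$$
is Borel, so (i) follows from Theorems 3.1 and 2.2. The map
$x\mapsto(2^{-n-j}x_{nj})$ embeds $Q$ isometrically in $\ell^2(\Gamma)$,
and the preimage of $V$ is $P_0$. Hence $V$ contains a closed isometric
copy of $P_0$. Lower completeness passes to closed subsets, so (ii) follows
from Theorems 4.1 and 2.2. \eop

Bounded injective l.s.c.\ functions on $V$ do exist. One is
$\sum_j3^{-j}\mathbf 1_{U_j}$, where $(U_j)$ is a countable base of $V$.

\hd{Remark 4.1.} Theorem 4.1 also applies to the $G_{\delta\sigma}$ set
$$\{x\in Q:\ \liminf_{j\to\infty}|x_{nj}|=0\mbox{ for all but finitely
many }n\}.$$
Thus one l.s.c.\ criterion reaches every $F_{\sigma\delta}$ set, by Theorem
3.1, while no finite number of them reaches this set of the dual class.
\medskip

Single-valuedness is essential in Theorem 4.1.

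\hd{Example 4.1.} Let $\pi$ map the Cantor set $C\subset[0,1]$ continuously
onto $Q$, and put
$$F(x)=\{(t,-t):t\in\pi^{-1}(x)\}\subset\R^2.$$
This map is bounded and has nonempty compact values. It is $D$-l.s.c.\ in
the sense of [14], since the set
$\{x:F(x)\cap(y-D)\ne\emptyset\}=\pi(C\cap[-y_2,y_1])$ is closed. If
$y\in F(x)$, $y'\in F(x')$ and $y'\le y$, then $x=x'$. So every subspace of
$Q$ is $(F,D)$-lower complete, even in the strong sense of [14, Remark
5.2].

\section*{\large\bf 5. Continuous objectives and the number of criteria}

We first show that, for finitely many continuous criteria, lower
completeness reaches no incomplete normed space. The bisection argument
below is standard in the theory of sets of infinite homological
codimension; see [1, 5].

\hd{Theorem 5.1.} {\sl Let $X$ be a normed space and let $f:X\to\R^m$ be
continuous. If all level sets of $f$ are complete, in particular if $X$ is
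$f$-lower complete, then $X$ is a Banach space.}

\hd{Proof.} Suppose that $X$ is incomplete. Then no complete subset of $X$
has an interior point. Call a closed set $A\subset X$ {\em negligible} if
the singular homology groups $H_q(X,X\setminus A)$ vanish for all $q$.

Every complete set $A\subset X$ is negligible. Indeed, a class in
$H_q(X,X\setminus A)$ comes from a pair of compact sets $(K,K_0)$ with
$K_0\cap A=\emptyset$. The set $A-K$ is complete, so there are arbitrarily
small vectors $v\notin A-K$. For small such $v$, the maps $x\mapsto x+tv$,
$0\le t\le1$, form a homotopy of maps $(K,K_0)\to(X,X\setminus A)$. The last
of them sends $K$ into $X\setminus A$. Hence the class is zero.

Next let $A$ be closed and not negligible, and let $g:X\to[0,1]$ be
continuous. Write $A_J=A\cap g^{-1}(J)$. We claim that some $A_{\{t\}}$ is
not negligible. Assume the contrary, and take
$0\ne\alpha\in H_q(X,X\setminus A)$. If $t$ divides a closed interval $J$
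into closed halves $J'$ and $J''$, the relative Mayer--Vietoris sequence
(see [9, Section 2.2])
$$H_{q+1}(X,X\setminus A_{\{t\}})\to H_q(X,X\setminus A_J)\to
H_q(X,X\setminus A_{J'})\oplus H_q(X,X\setminus A_{J''})$$
is exact and its first term is zero. Repeated bisection of $[0,1]$
therefore gives intervals $J_n$, decreasing to a point $t$, such that
$\alpha$ has nonzero image in every $H_q(X,X\setminus A_{J_n})$. Its image
in $H_q(X,X\setminus A_{\{t\}})$ is zero. So a chain representing $\alpha$
differs by a boundary from a chain in
$X\setminus A_{\{t\}}=\bigcup_n(X\setminus A_{J_n})$. By compactness, the
latter chain lies in some $X\setminus A_{J_n}$, a contradiction.

We may assume that $f(X)\subset[0,1]^m$. The set $X$ is not negligible,
since $H_0(X,\emptyset)\ne0$. Applying the claim to $f_1,\dots,f_m$ in
turn, we obtain a level set of $f$ which is not negligible. It is therefore
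not complete, contrary to the assumption. \eop

Finally we count the criteria needed for subsets of $\R^n$. A set
$B\subset[0,1]^n$ is a {\em Bernstein set} if both $B$ and its complement
meet every uncountable compact subset of $[0,1]^n$. Such sets exist by the
axiom of choice (see [11]).

\hd{Theorem 5.2.} {\sl Let $n\in\N$.

{\rm (i)} Every nonempty $X\subset\R^n$ is lower complete for a bounded
injective l.s.c.\ map into $\R^2$, and for a bounded injective continuous
map into $\R^{n+1}$.

{\rm (ii)} A Bernstein set $B\subset[0,1]^n$ is lower complete for no real
function, and for no continuous map into $\R^m$ with $m\le n$.}

\hd{Proof.} (i) We give maps on $\R^n$ for which every decreasing sequence
is eventually constant. In the continuous case take
$$x\mapsto\Big(\arctan x_1,\ \dots,\ \arctan x_n,\
-\sum_i\arctan x_i\Big).$$
In the l.s.c.\ case, enumerate the hyperplanes $\{x_i=q\}$, with $i\le n$
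and $q$ rational, as $\Pi_1,\Pi_2,\dots$. Let $\Pi_j^+=\{x_i>q\}$ and
$\Pi_j^-=\{x_i<q\}$ be the sides of $\Pi_j$, and put
$$f=(f_+,f_-),\qquad f_\pm=\sum_j3^{-j}\mathbf 1_{\Pi_j^\pm}.$$
Both coordinates are l.s.c. The value $f_+(x)$ determines
$\{j:x\in\Pi_j^+\}$, and hence determines $x$. Moreover,
$$f_+(x)+f_-(x)=\frac12-\sum_{j:\,x\in\Pi_j}3^{-j},$$
and the last sum has at most $n$ terms. Every sequence in
$\{0\}\cup\{3^{-j}:j\in\N\}$ has a nonincreasing subsequence, so sums of
$n$ elements of this set cannot form a strictly increasing infinite
sequence. Consequently $f_++f_-$ is eventually constant along any
$f$-decreasing sequence. Then so is $f_+$, and so is the sequence itself.

(ii) Let $C\subset[0,1]^n$ be homeomorphic to the Cantor set. It contains
uncountably many disjoint Cantor sets, so $B\cap C$ is uncountable. But
$B\cap C$ contains no Cantor set, whereas every uncountable analytic set
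does (see [11]). By Theorem 3.1,
$$B\cap C\mbox{ is lower complete for no real function.}\eqno(5.1)$$
Since $B\cap C$ is closed in $B$, this proves the first assertion, and the
second one for $n=1$.

Let $n\ge2$, and suppose that $B$ is $f$-lower complete for a continuous
$f:B\to\R^m$ with $m\le n$. By repeating coordinates we may assume $m=n$.
Put
$$h=(f_2-f_1,\dots,f_n-f_1):B\to\R^{n-1}.$$
By Kuratowski's extension theorem [11, Theorem 3.8], $h$ extends
continuously to a $G_\delta$ set $G$ with $B\subset G\subset[0,1]^n$. The
set $[0,1]^n\setminus G$ is $\sigma$-compact and misses $B$, so it is
countable.

Every level set of $h$ in $G$ is countable. Otherwise it would contain a
Cantor set $C$. On $B\cap C$ the $f$-decreasing and the $f_1$-decreasing
sequences are the same, so $B\cap C$ would be $f_1$-lower complete,
contrary to (5.1).

For all but countably many $c\in[0,1]$, the slice
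$S_c=[0,1]^{n-1}\times\{c\}$ lies in $G$. A continuous map of a compact
metric space with zero-dimensional fibres does not lower dimension [10,
Theorem VI 7]. Hence $\dim h(S_c)=n-1$ for these $c$, and so $h(S_c)$ has
nonempty interior in $\R^{n-1}$ [10, Theorem IV 3]. Some rational point
therefore belongs to $h(S_c)$ for uncountably many $c$. Its level set is
uncountable, a contradiction. \eop

\hd{Remark 5.1.} For s.l.m.\ maps, two criteria reach every separable
metric space: take $(g,-g)$ with $g:X\to[0,1]$ injective. For l.s.c.\ maps
and $m\ge2$, Theorems 3.1, 4.1 and 5.2 show that the class of separable
domains properly contains the $F_{\sigma\delta}$ spaces and omits a
$G_{\delta\sigma}$ space. We do not have an exact description of this
class.

\bigskip
\noindent{\bf References}
\begin{description}
\small
\item{[1]} T. Banakh, R. Cauty, A. Karassev, Homotopical and homological
$Z_n$-sets, Topology Proc., 38 (2011), 29--82.

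\item{[2]} A. Cellina, Approximation of set valued functions and fixed
point theorems, Ann. Mat. Pura Appl., 82 (1969), 17--24.

\item{[3]} Y. Chen, Y. J. Cho, L. Yang, Note on the results with lower
semi-continuity, Bull. Korean Math. Soc., 39 (2002), 535--541.

\item{[4]} S. Cobza\c{s}, Fixed points and completeness in metric and in
generalized metric spaces, arXiv:1508.05173.

\item{[5]} R. J. Daverman, J. J. Walsh, \v{C}ech homology characterizations
of infinite dimensional manifolds, Amer. J. Math., 103 (1981), 411--435.

\item{[6]} I. Ekeland, On the variational principle, J. Math. Anal. Appl.,
47 (1974), 324--353.

\item{[7]} R. Engelking, Theory of Dimensions, Finite and Infinite,
Heldermann, Lemgo, 1995.

\item{[8]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems
revisited, arXiv:1805.12193.

\item{[9]} A. Hatcher, Algebraic Topology, Cambridge Univ. Press,
Cambridge, 2002.

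\item{[10]} W. Hurewicz, H. Wallman, Dimension Theory, Princeton Univ.
Press, Princeton, 1941.

\item{[11]} A. S. Kechris, Classical Descriptive Set Theory,
Springer-Verlag, New York, 1995.

\item{[12]} D. B. Motorov, Metrizable images of the arrow (Sorgenfrey
line), Moscow Univ. Math. Bull., 39 (1984), no. 2.

\item{[13]} J. H. Qiu, On Ha's version of set-valued Ekeland's variational
principle, Acta Math. Sinica, English Series, 28 (2012), 717--726.

\item{[14]} J. H. Qiu, A pre-order principle and set-valued Ekeland
variational principle, J. Math. Anal. Appl., 419 (2014), 904--937. Results
are numbered as in arXiv:1311.4951.

\item{[15]} J. H. Qiu, Ekeland variational principles with set-valued
objective functions and set-valued perturbations, arXiv:1708.05126.

\item{[16]} F. Sullivan, A characterization of complete metric spaces,
Proc. Amer. Math. Soc., 83 (1981), 345--346.

\item{[17]} J. D. Weston, A characterization of metric completeness, Proc.
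Amer. Math. Soc., 64 (1977), 186--188.
\end{description}
\end{document}
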